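# Within Reach by Weight Decay: Exponential In-Context Learning under Arbitrary Instructions in Pretrained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can demonstrations overcome an instruction that pretraining never paired with the intended task? Tong, Zeng and Zhang (2026) prove an exponential rate for a Bayesian reference predictor. Their bound for the pretrained model has an additional transport error, which need not vanish. We remove this term for causal softmax Transformers of any fixed depth that approximately minimize cross-entropy with weight decay. Suppose that pretraining uses prompts with $H$ demonstrations and weight decay $e^{-aH}$, and that some instruction occurs with every task. For almost every exponent $a$ that the architecture can attain, the model's expected error after $N$ demonstrations is at most $e^{-(a-o(1))N}$ as $H,N\to\infty$. This holds under greedy decoding or sampling at inverse temperature $N$, and in the latter case the exponent is exact. The bound holds simultaneously for all instructions, including unseen, misleading, varying and adversarial ones. With enough width, $a$ can approach the Chernoff information, which no predictor can exceed. Examples show that the conclusion can fail without weight decay or without a coverage condition on the instructions. The transport terms also disappear from the bound for composed tasks.

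## 1 Introduction

In-Context Learning (ICL) is often explained as inference of a latent task from the demonstrations in a prompt (Xie et al., 2022; Wies et al., 2023). This explanation assumes that the prompt could have been generated by the intended task during pretraining. Suppose that every record of a help desk carries the field *close*, meaning "archive the ticket," while pretraining used that word only for closing prices. Bayes' rule then gives the intended task no mass, however many demonstrations follow.

Tong, Zeng and Zhang (2026), abbreviated TZZ, call such an instruction *unsupported*. Their Theorem 3.3 concerns a prompt $z_N$ whose $N$ demonstrations share one unsupported instruction $\tilde i$. It states that, almost surely for large $N$, the model $M$ satisfies

$$
|M(y\mid z_N)-p(y\mid x,t^*)|\le \beta e^{-\alpha N}+\varepsilon_{M,N}(\tilde i), \tag{1}
$$

where $t^*$ is the target task and $x$ is the query. The exponential term belongs to a reference predictor, whose off-support values are chosen by analytic continuation. The transport error $\varepsilon_{M,N}$ is the model's error at a supported instruction, plus a Lipschitz constant times an embedding distance. Convergence of $M$ is obtained only by assuming that this term vanishes. When the instruction varies across demonstrations, even the reference predictor needs a further hypothesis.

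We therefore ask: *Does pretraining itself produce a model that converges under every instruction, and at what rate?* An answer must say how the model is obtained, because small pretraining loss alone is insufficient (Proposition 3.5). We study approximate minimizers of empirical cross-entropy with weight decay.

**Our Contributions.**

- **Removing the Transport Error (Section 3.1).** We bound the error of the pretrained Transformer directly, with no reference predictor or analyticity assumption. The bound uses a finite corpus and holds at every test length. It covers all seven prompt formats of TZZ at test time.

- **Determining the Exponent and the Role of the Hypotheses (Sections 3.2–3.3).** The weight decay determines the exponent, which can be brought arbitrarily close to the best possible value. We give counterexamples when either weight decay or instruction coverage is absent.

- **Executing Composed Tasks (Section 4).** The step-wise transport errors of TZZ also disappear, even when the steps carry unsupported instructions.

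## 2 Problem Setup

**Latent Task Model.** Let $\mathcal T$ be a finite task set with a positive prior $\pi$, and let $\mathcal S$ be a finite state space with $|\mathcal S|\ge2$. Task $t$ has an answer map $f_t:\mathcal S\to\mathcal S$, a query law $Q_t$ with support $\mathcal X_t$, and a demonstration law $P_t$ on $\mathcal A=\mathcal S\times\mathcal S$. As in the setup of TZZ, the target is $p(y\mid x,t)=\mathbf 1\{y=f_t(x)\}$. The law $P_t$ is arbitrary, so demonstrations may be noisy or noiseless.

**Instructions and Prompt Formats.** An instruction is a string of at most $L$ tokens from a finite vocabulary $\mathcal V$, padded to length $L$. A prompt is

$$
z=\bigl((i_1,s_1),\dots,(i_N,s_N),(i_{N+1},x)\bigr),\qquad s_j\in\mathcal A .
$$

We write $\boldsymbol i=(i_1,\dots,i_{N+1})$. In formats 1–2 of TZZ, only the first slot is nonempty. In formats 3–4 all slots agree, and in formats 5–7 they vary. At test time we allow every $\boldsymbol i$.

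**Transformer.** Let $\nu(u)=u/\sqrt{1+\|u\|^2}$ be stabilized RMS normalization. It is injective and 1-Lipschitz, and its values lie in the unit ball.

Token $v$ at place $r$ of an instruction slot has input $\nu(b_r+e_v)\in\mathbb R^d$. Here $b=(b_1,\dots,b_L)$ are position vectors shared by all slots, $E=(e_v)_{v\in\mathcal V}$ is the embedding table, and $e_{\rm pad}=0$. A demonstration or query $\sigma\in\mathcal A\sqcup\mathcal S$ is one token, with input $\nu(c_\sigma)$.

Each of finitely many layers updates the states by

$$
h_j\leftarrow\Phi\bigl(h_j,(A_j^{\rm head})_{\rm heads}\bigr),\qquad
A_j^{\rm head}=\frac{\sum_{k\le j}e^{\mathsf s(h_j,h_k)}\,\mathsf v(h_k)}{\sum_{k\le j}e^{\mathsf s(h_j,h_k)}} .
$$

The maps $\Phi,\mathsf s,\mathsf v$ depend on the layer and head. They are locally Lipschitz jointly in their arguments and weights. The scores are $g(z)=Wh_{\rm last}\in\mathbb R^{\mathcal S}$. The vector $\theta$ collects the $c_\sigma$, the layer weights and the readout $W$.

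The *standard Transformer* is the following pre-norm case, with $d\times d$ attention matrices:

$$
\mathsf s(h,h')=\langle W_Q\nu(h),W_K\nu(h')\rangle,\qquad \mathsf v(h)=W_V\nu(h),
$$

$$
\tilde h_j=h_j+\sum_{\rm heads}A_j^{\rm head},\qquad h_j\leftarrow\tilde h_j+\mathrm{MLP}(\nu(\tilde h_j)).
$$

The MLP has one hidden layer and a locally Lipschitz, non-polynomial activation, such as ReLU or GELU.

At inverse temperature $\tau$ the model is $M_\tau(\cdot\mid z)=\operatorname{softmax}(\tau g(z))$. The value $\tau=\infty$ denotes greedy decoding with a fixed rule for ties. The error is

$$
\mathrm{err}_\tau(t,z)=1-M_\tau(f_t(x)\mid z)=\max_y|M_\tau(y\mid z)-p(y\mid x,t)| .
$$

**Pretraining.** The corpus consists of $n$ independent prompts with $H$ demonstrations each. For each prompt we draw $t\sim\pi$. Given $t$, we independently draw the instructions, the demonstrations $s\sim P_t^{\otimes H}$ and the query $x\sim Q_t$. The objective is

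$$
F(\theta,b,E)=\frac1n\sum_{k=1}^n-\log M_H\bigl(f_{t_k}(x_k)\mid z_k\bigr)+\lambda\bigl(\|\theta\|^2+\|E\|^2\bigr), \tag{2}
$$

with Euclidean norms. All parameters are trained, and only the position vectors are unpenalized. Using $M_H$ is equivalent to training at temperature one with weight decay $\lambda/H^2$ on the readout.

A *pretrained model* is any parameter with $F\le(1+\zeta)\inf F$, where $\zeta\in(0,1]$ is the optimization tolerance.

## 3 ICL with Arbitrary Instructions

### 3.1 Convergence of the Pretrained Model

Let $w(i\mid t)$ be the pretraining probability, given $t$, that $i_2=\dots=i_{H+1}=i$.

**Assumption 3.1 (Instruction coverage).** For some $q>0$ independent of $H$, one of the following holds.

- **(A) Anchor.** Some instruction $i_0$ has $w(i_0\mid t)\ge q$ for every $t$. In this case set $\xi=0$.
- **(B) Diversity.** Every task $t$ has $m$ instructions with pairwise disjoint sets of vocabulary tokens, each with $w(i\mid t)\ge q$. In this case set $\xi=m^{-1/2}$.

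For pretraining in format 3, condition (A) is the supported-anchor assumption used in the formal version of (1). For format 1 it holds automatically, with $i_0$ the empty instruction. Condition (B) allows every pretraining instruction to reveal its task. The instruction law is otherwise unrestricted.

Let $a_{\max}$ be the supremum of the error exponents that the architecture can attain from demonstrations alone. It is defined precisely in Appendix C.

**Theorem 3.2 (Informal: error exponent of the pretrained model).** *Suppose that Assumption 3.1 holds. For almost every $a\in(0,a_{\max})$ and all large $H$, pretrain with $\lambda=e^{-aH}$ on $n\ge1/\lambda$ prompts. With probability at least $1-e^{-\sqrt H}$, every pretrained model satisfies, for all $t$, $N$ and $\tau$,*

$$
\mathbb E_{s\sim P_t^{\otimes N}}\ \max_{\boldsymbol i,\ x\in\mathcal X_t}\mathrm{err}_\tau(t,z)\ \le\ |\mathcal S|\,e^{-(a-\varepsilon_N)\min\{N,\tau\}}, \tag{3}
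$$

*where*

$$
\varepsilon_N=C\bigl(H^{-1/5}+N^{-2/5}+\sqrt\zeta+\xi\bigr). \tag{4}
$$

*At $\tau=N$, the expected error on the hardest task and query is at least $e^{-(a+\varepsilon_N)N}$, whatever the instructions.*

Appendix D.1 gives the formal statement and proof. The maximum in (3) is inside the expectation, so the instructions may be chosen after the demonstrations have been seen. They may contain tokens that were never seen, or that were seen only with competing tasks.

Unlike the transport error in (1), the quantity $\varepsilon_N$ affects only the exponent. When $\varepsilon_N$ is small, greedy decoding of the unchanged network has no error floor. Sampling at the training temperature has an error floor of about $\lambda$. Some floor is unavoidable at a fixed temperature, because the scores of a fixed Transformer are bounded.

### 3.2 The Best Possible Exponent

Two tasks *conflict* if they give different answers to some query in $\mathcal X_t\cap\mathcal X_{t'}$. Let

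$$
\kappa=\min_{t,t'\text{ conflicting}}\ \min_\mu\ \max\{\mathrm{KL}(\mu\|P_t),\mathrm{KL}(\mu\|P_{t'})\}\in[0,\infty]
$$

be the smallest Chernoff information between conflicting tasks. It is positive when distinct tasks have distinct demonstration laws, as in Assumption 3.1 of TZZ.

**Proposition 3.3 (Attainable exponents).**

1. *For any predictor, the left side of (3), maximized over $t$, is at least $e^{-(\kappa+o(1))N}$. In particular, $a_{\max}\le\kappa$.*
2. *Let $0<a'<\kappa$. Every standard Transformer with $d\ge|\mathcal S|^2+2|\mathcal S|$ and a sufficiently wide first MLP has $a_{\max}\ge a'$, at any depth.*

Combining this with Theorem 3.2 gives (1) without its second term.

**Corollary 3.4 (No transport error).** *Assume (A), and let $0<\alpha<\kappa$. For a sufficiently wide standard Transformer of any depth, there are $a,\zeta,\beta>0$ with the following property. For all large $H$, pretraining as in Theorem 3.2 gives, with probability at least $1-e^{-\sqrt H}$,*

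$$
\mathbb E\max_{\boldsymbol i,\ x\in\mathcal X_t,\ y}|M_\tau(y\mid z)-p(y\mid x,t)|\le\beta e^{-\alpha N}
$$

*for all $t$, all $N\ge1$ and $\tau\in\{N,\infty\}$. Almost surely for all large $N$, the maximum itself is at most $e^{-\alpha N}$ when $\tau=N$, and is zero when $\tau=\infty$. The same holds under (B) when $m$ is large enough.*

This includes format 6, in which every demonstration carries its own unsupported instruction. TZZ show that their continuation hypothesis alone cannot give convergence in that format.

### 3.3 Failure without Weight Decay or Coverage

Consider $\mathcal T=\mathcal S=\{0,1\}$ with $f_t(x)=tx$. Demonstrations are noiseless and have input $1$ with probability $\delta\in(0,1)$. The query is always $1$, so $\kappa=-\log(1-\delta)>\delta$. Take $L=1$, $\mathcal V=\{v_0,v_1\}$, and any fixed standard Transformer with $d\ge2$.

**Proposition 3.5 (Two counterexamples).** *In this example $a_{\max}=\kappa$. Moreover:*

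1. *Suppose that pretraining repeats $v_0$ for both tasks, so that (A) holds. For every $a<\kappa$, some fixed model has expected cross-entropy at most $e^{-aH}$ for all large $H$. Yet its greedy answer is wrong on every task-0 prompt that repeats $v_1$.*
2. *Suppose that pretraining repeats $v_t$ for task $t$. Let $\delta$ be small enough, let $a\in[\delta/2,\delta]$, and pretrain as in Theorem 3.2 with $H$ large. With probability at least $1-e^{-\sqrt H}$, every pretrained model has the following defect. On task-0 prompts that repeat $v_1$, its greedy answer is almost surely wrong for all large $N$.*

## 4 ICL for Composed Tasks

### 4.1 Executing a Plan

Following TZZ, consider a target $f_{t_{K-1}}\circ\dots\circ f_{t_0}$ that need not belong to the pretraining task set. We use their protocol of explicit step calls with fixed demonstration banks. The executor keeps $N$ independent demonstrations from each $P_t$. At step $k$ it calls the model on the bank for $t_k$ and the current state, with arbitrary instructions.

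A plan with a given initial state is *admissible* if the correct input to step $k$ lies in $\mathcal X_{t_k}$ for every $k$.

**Corollary 4.1 (Composition without transport errors).** *Suppose that the model satisfies (3). At $\tau=N$, a given admissible $K$-step plan fails with probability at most $K|\mathcal S|e^{-(a-\varepsilon_N)N}$. Under greedy decoding, all admissible plans of all lengths succeed simultaneously with probability at least $1-|\mathcal T||\mathcal S|e^{-(a-\varepsilon_N)N}$.*

The corresponding bound of TZZ, their Theorem 4.2, also contains the sum of $K$ transport errors.

### 4.2 What Determines the Exponent

Let $R(u)$ be the least squared norm needed to attain exponent $u$ from demonstrations alone. A network with exponent slightly above $a$ has loss much smaller than $\lambda$. Comparison with that network shows that a pretrained model has $\|\theta\|^2+\|E\|^2$ at most about $R(a)$.

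The pretrained model must also solve every task under the anchor instruction, with loss of about $\lambda$. The anchor's embedding can be absorbed into $b$. Hence $\theta$ alone attains an exponent close to $a$, and $\|\theta\|^2$ is already about $R(a)$.

Almost no norm remains for $E$. All instructions together can therefore move the scores only by a small amount, uniformly in $N$. TZZ assume that the instruction cost per demonstration is smaller than the evidence rate. Here the analogous property follows from the objective.

## 5 Conclusion

In the setting above, cross-entropy with weight decay determines how a deep Transformer behaves under instructions outside the pretraining support. Its error decays exponentially in every prompt format, at a rate set by the weight decay and limited by the Chernoff information. Whether gradient descent reaches the required optimization tolerance efficiently is not addressed here.

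## References

- Boix-Adserà, E., Saremi, O., Abbe, E., Bengio, S., Littwin, E., and Susskind, J. (2023). When can transformers reason with abstract symbols? arXiv:2310.09753.
- Castin, V., Ablin, P., and Peyré, G. (2024). How smooth is attention? arXiv:2312.14820.
- Chan, B., Chen, X., György, A., and Schuurmans, D. (2024). Toward understanding in-context vs. in-weight learning. arXiv:2410.23042.
- Cover, T., and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Edelman, B., Goel, S., Kakade, S., and Zhang, C. (2022). Inductive biases and variable creation in self-attention mechanisms. ICML.
- Furuya, T., de Hoop, M., and Peyré, G. (2024). Transformers are universal in-context learners. arXiv:2408.01367.
- Furuya, T., de Hoop, M., and Peyré, G. (2026). Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055.
- Hahn, M. (2020). Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
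- Huang, X., et al. (2025). A formal framework for understanding length generalization in Transformers. ICLR.
- Izzo, Z., Nichani, E., and Lee, J. D. (2025). Quantitative bounds for length generalization in Transformers. arXiv:2510.27015.
- Land, S., and Bartolo, M. (2024). Fishing for Magikarp: Automatically detecting under-trained tokens in large language models. EMNLP.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- Singh, A., et al. (2023). The transient nature of emergent in-context learning in Transformers. arXiv:2311.08360.
- Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica* 160.
- Tong, X., Zeng, Y., and Zhang, J. (2026). Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. arXiv:2610.23528.
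- Wei, C., Lee, J. D., Liu, Q., and Ma, T. (2019). Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS.
- Wies, N., Levine, Y., and Shashua, A. (2023). The learnability of in-context learning. NeurIPS.
- Xiang, S. (2026). A conditional no-hair theorem for Transformers: How language models forget their prompt. arXiv:2610.24133.
- Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. ICLR.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $H$, $N$ | Demonstrations per pretraining prompt and per test prompt |
| $n$, $\lambda$, $\zeta$ | Corpus size, weight decay and optimization tolerance |
| $\gamma$ | Margin $g_{f_t(x)}(z)-\max_{y\ne f_t(x)}g_y(z)$, with $\gamma_+=\max\{\gamma,0\}$ |
| $J_N$, $J$ | Error exponent at length $N$, and its limit |
| $R(u)$ | Least squared norm needed for exponent $u$ |

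The constant $C$ may change from line to line. Lemmas C.1 and C.2 have constants that depend only on the architecture and a norm bound $\rho$. The constant in Lemma C.3 also depends on the task model.

## Appendix B. Related Work

**Instructions outside the support.** The latent-task formulation, prompt formats, anchor assumption and step-call protocol come from TZZ. Hahn (2020) shows that one token has vanishing influence under soft attention. Xiang (2026) bounds the influence of a fixed prefix on a depth-$D$ causal Transformer by $O((\log N)^{D-1}/N)$. These dilution bounds apply to a single instruction. They give no decay when instructions occupy a constant fraction of the prompt, as in formats 4 and 6. Boix-Adserà et al. (2023) prove generalization to unseen symbols from data diversity, for template tasks in a kernel regime.

**Length generalization.** Huang et al. (2025) derive length generalization from an idealized regularized learner. Izzo et al. (2025) obtain quantitative bounds for one and two layers by simulating long inputs with short ones. Castin et al. (2024) and Furuya et al. (2024, 2026) study causal attention with a continuous position variable. Lemma C.2 follows these ideas, and Lemma C.3 uses it to transfer exponentially small errors between lengths. Lemma C.1 is standard; see Edelman et al. (2022) and TZZ.

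**Weight decay.** Weak regularization selects maximum-margin solutions in homogeneous networks (Wei et al., 2019). Our comparison argument is similar, with an error exponent in place of the margin. Using almost-everywhere differentiability of a monotone value function is an idea associated with Struwe (1988).

It is known that weight decay shrinks the embeddings of unused tokens (Land and Bartolo, 2024). Our proof must also control frequent tokens that predict the answer. Singh et al. (2023) observe experimentally that weight decay preserves ICL, and Chan et al. (2024) analyze the competition between in-context and in-weight prediction in a gated model.

## Appendix C. Error Exponents of Causal Transformers

### C.1 Stability

Fix $\rho$. Throughout this appendix, parameters satisfy $\|\theta\|\le\rho$ and inputs lie in the unit ball.

**Lemma C.1 (Tokenwise stability).** *All hidden states have norm at most $C$. For input sequences $(h_j),(h'_j)$ of equal length and parameters $\theta,\theta'$,*

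$$
\|g-g'\|_\infty\le C\bigl(\|\theta-\theta'\|+\max_j\|h_j-h'_j\|\bigr).
$$

*Proof.* Each head outputs a convex combination of values, so boundedness follows by induction on the layer. For each head put

$$
\phi(h,h')=e^{\mathsf s(h,h')}\bigl(1,\mathsf v(h')\bigr).
$$

On the relevant bounded set, $\phi$ is bounded and Lipschitz in its arguments and in $\theta$. Its first coordinate is bounded away from zero.

The head output is obtained from the average $j^{-1}\sum_{k\le j}\phi(h_j,h_k)$ by dividing by its first coordinate. Thus the new state is a Lipschitz function of $\theta$, $h_j$ and these averages, with a constant independent of $j$. Induction completes the proof. ∎

To compare different lengths, let $w$ be a word of length $\ell$ over a finite set of input vectors. Define its *count path* by

$$
X_w(u)=\int_0^u\delta_{w_{\lceil\ell v\rceil}}\,dv,\qquad u\in[0,1],
$$

where $\delta_\sigma$ is the point mass at the letter $\sigma$. For words of lengths $\ell,\ell'$, set

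$$
\Delta(w,w')=\sup_u\|X_w(u)-X_{w'}(u)\|_1+\frac1\ell+\frac1{\ell'} .
$$

**Lemma C.2 (Stability across lengths).** *If $w$ and $w'$ end in the same letter, then $\|h_{\rm last}(w)-h_{\rm last}(w')\|\le C\Delta(w,w')^{4/5}$.*

*Proof.* Let $U^l_j(\sigma)$ be the layer-$l$ state of the last token of $(w_1,\dots,w_{j-1},\sigma)$. By causality, the state of token $k$ of $w$ is $U^l_k(w_k)$. As in Lemma C.1, $U_j^{l+1}(\sigma)$ is a Lipschitz function of $U_j^l(\sigma)$ and the head averages

$$
Z_j(\sigma)=\frac1j\Bigl[\sum_{k<j}\phi\bigl(U^l_j(\sigma),U^l_k(w_k)\bigr)+\phi\bigl(U^l_j(\sigma),U^l_j(\sigma)\bigr)\Bigr].
$$

We first show that

$$
\|U^l_{j+1}(\sigma)-U^l_j(\sigma)\|\le C/j. \tag{5}
$$

The difference is zero for $l=0$. Assume (5) at layer $l$. Replacing $U^l_{j+1}(\sigma)$ by $U^l_j(\sigma)$ changes $Z_{j+1}(\sigma)$ by at most $C/j$. The result equals $(jZ_j(\sigma)+O(1))/(j+1)$, which is within $C/j$ of $Z_j(\sigma)$. This proves (5) at layer $l+1$.

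Write $U^l(u,\sigma)=U^l_{\lceil\ell u\rceil}(\sigma)$. Boundedness of $\phi$ gives

$$
Z_{\lceil\ell u\rceil}(\sigma)=\frac1u\sum_{\sigma'}\int_0^u\phi\bigl(U^l(u,\sigma),U^l(v,\sigma')\bigr)\,dX_{w,\sigma'}(v)+O\Bigl(\frac1{\ell u}\Bigr). \tag{6}
$$

Define $U'^{\,l}$ in the same way from $w'$. Put $\Delta=\Delta(w,w')$ and

$$
G_l(u)=\max_\sigma\|U^l(u,\sigma)-U'^{\,l}(u,\sigma)\| .
$$

We prove by induction that $G_l(u)\le C(\Delta/u)^{4/5}$. We have $G_0=0$. For $u\le\Delta$ the claim follows from boundedness, so let $u>\Delta$.

Compare the sums of integrals in (6) for the two words. First replace $dX_w$ by $dX_{w'}$, keeping the integrand. The interval $[0,\Delta]$ contributes at most $C\Delta$. On $[\Delta,u]$ the integrand is a bounded step function, whose jump at $j/\ell$ is at most $C/j$ by (5). Since $\ell\Delta\ge1$, these bounds sum to at most $C(1+\log(u/\Delta))$. Integration by parts and $\|X_w-X_{w'}\|_1\le\Delta$ therefore bound the total change by $C\Delta(1+\log(u/\Delta))$.

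Next replace $U^l$ by $U'^{\,l}$. Since $\sum_{\sigma'}dX_{w',\sigma'}(v)=dv$, this costs at most $C(uG_l(u)+\int_0^uG_l)$. Hence

$$
G_{l+1}(u)\le C\Bigl[G_l(u)+\frac1u\int_0^uG_l(v)\,dv+\frac\Delta u\Bigl(1+\log\frac u\Delta\Bigr)\Bigr].
$$

Now $u^{-1}\int_0^u(\Delta/v)^{4/5}dv=5(\Delta/u)^{4/5}$, and $r(1+\log(1/r))\le5r^{4/5}$ for $0<r\le1$. This closes the induction. Taking $u=1$ proves the lemma. ∎

### C.2 The Exponent Is Almost Independent of the Length

For finite $\tau$, the definition of softmax gives

$$
\tfrac12e^{-\tau\gamma_+}\le\mathrm{err}_\tau\le|\mathcal S|e^{-\tau\gamma_+}. \tag{7}
$$

The training loss lies between $\mathrm{err}_H$ and $\log(1+|\mathcal S|e^{-H\gamma})$. Since $|\gamma|\le C$, it follows that

$$
\tfrac12e^{-H\gamma_+}\le-\log M_H(f_t(x)\mid z)\le CHe^{-H\gamma_+}. \tag{8}
$$

Call $(\theta,b)$ with $E=0$ a *blind model*. Its scores do not depend on the instructions. For $x\in\mathcal X_t$, define

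$$
J_N^{t,x}(\theta,b)=-\frac1N\log\mathbb E_{s\sim P_t^{\otimes N}}e^{-N\gamma_+},\qquad J_N=\min_{t,\ x\in\mathcal X_t}J_N^{t,x}.
$$

Define the count path $X_s$ of a demonstration sequence as above, with alphabet $\mathcal A$. If all instruction slots have the same inputs $\sigma_1,\dots,\sigma_L$, the full input word has count path

$$
\frac{u\sum_r\delta_{\sigma_r}+X_s(u)}{L+1}+O(1/N),
$$

where each demonstration is identified with its input vector. Consider two such prompts with the same slot inputs and query, and with $N$ and $N'$ demonstrations. Lemma C.2 shows that their margins for the same answer satisfy

$$
|\gamma(s)-\gamma(s')|\le C\|W\|\Bigl(\sup_u\|X_s(u)-X_{s'}(u)\|_1+\frac1N+\frac1{N'}\Bigr)^{4/5}. \tag{9}
$$

We use the method of types (Cover and Thomas, 2006, Section 11.1). Sequences of length $\ell$ over $\mathcal A$ have at most $(\ell+1)^{|\mathcal A|}$ empirical distributions, called types. Under $P^{\otimes\ell}$, each type $\mu$ satisfies

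$$
(\ell+1)^{-|\mathcal A|}e^{-\ell\,\mathrm{KL}(\mu\|P)}\le\mathbb P(\text{type}=\mu)\le e^{-\ell\,\mathrm{KL}(\mu\|P)}. \tag{10}
$$

**Lemma C.3 (Limiting exponent).** *The limit $J=\lim_NJ_N$ exists, and $|J_N-J|\le CN^{-2/5}$ uniformly over $\|\theta\|\le\rho$ and all $b$.*

*Proof.* Fix $t,x$ and two lengths $N,N'$. Put $N_0=\min\{N,N'\}$, $k=\lfloor\sqrt{N_0}\rfloor$ and $\epsilon=N_0^{-2/5}$. It suffices to prove $J^{t,x}_{N'}\le J^{t,x}_N+C\epsilon$, since the two lengths can be exchanged.

Cut a length-$N$ sequence at the points $\lfloor jN/k\rfloor$. The $k$ blocks have sizes $N_j\ge k$ with $|N_j-N/k|<1$. Call the list $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ of block types the *profile* of the sequence. We consider only sequences of positive probability, and set

$$
I(\boldsymbol\mu)=\frac1k\sum_j\mathrm{KL}(\mu_j\|P_t).
$$

The number of profiles is at most $B=\prod_j(N_j+1)^{|\mathcal A|}$. Since $N/k\ge\sqrt{N_0}$,

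$$
\frac{\log B}{N}\le|\mathcal A|\frac kN\log\Bigl(\frac Nk+2\Bigr)\le C\epsilon .
$$

On the simplex over the support of $P_t$, the function $\mathrm{KL}(\cdot\|P_t)$ is bounded and $4/5$-Hölder. Applying (10) to each block therefore gives

$$
\Bigl|\frac1N\log\mathbb P(\text{profile}=\boldsymbol\mu)+I(\boldsymbol\mu)\Bigr|\le C\epsilon. \tag{11}
$$

The same estimate holds at length $N'$, again with $k$ blocks.

Group the expectation defining $J_N^{t,x}$ by profiles. Choose the profile $\boldsymbol\mu$ with the largest contribution, and a sequence $s$ of smallest margin within it. The bound on $B$ and (11) give

$$
I(\boldsymbol\mu)+\gamma(s)_+\le J_N^{t,x}+C\epsilon .
$$

Round each $\mu_j$ to a type $\mu'_j$ for the corresponding block at length $N'$, without enlarging its support. This can be done with $\|\mu_j-\mu'_j\|_1\le|\mathcal A|/k$. Hence $I(\boldsymbol\mu')\le I(\boldsymbol\mu)+C\epsilon$.

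We have $X_s(j/k)=k^{-1}\sum_{r\le j}\mu_r+O(1/k)$, and likewise for every $s'$ with profile $\boldsymbol\mu'$. Count paths are 1-Lipschitz, so $\sup_u\|X_s(u)-X_{s'}(u)\|_1\le C/k$. By (9), all these sequences satisfy $\gamma(s')_+\le\gamma(s)_++C\epsilon$.

Keeping only the profile $\boldsymbol\mu'$ in the expectation at length $N'$, and using (11), gives

$$
J_{N'}^{t,x}\le I(\boldsymbol\mu')+\gamma(s)_++C\epsilon\le J_N^{t,x}+C\epsilon. \qquad∎
$$

Since $\rho$ was arbitrary, $J$ is defined for every blind model. Set

$$
a_{\max}=\sup_{\theta,b}J(\theta,b),\qquad R(u)=\inf\{\|\theta\|^2:\ J(\theta,b)\ge u\text{ for some }b\}.
$$

The function $R$ is nondecreasing, is finite below $a_{\max}$, and vanishes for $u\le0$. Call $a\in(0,a_{\max})$ *regular* if $R$ is differentiable at $a$. By Lebesgue's theorem on monotone functions, almost every $a$ is regular.

## Appendix D. Proofs for Section 3

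### D.1 Proof of Theorem 3.2

**Theorem D.1 (Formal error exponent of the pretrained model).** *Let Assumption 3.1 hold, and let $a$ be regular. There are constants $C$ and $H_0$ with the following property. Suppose that*

$$
H\ge H_0,\qquad\Bigl|\frac1H\log\frac1\lambda-a\Bigr|\le H^{-2/5},\qquad n\ge\frac1\lambda .
$$

*With probability at least $1-e^{-\sqrt H}$ over the corpus, every pretrained model satisfies (3) for all $t$, $N\ge1$ and $\tau\in(0,\infty]$, with $\varepsilon_N$ as in (4). It also satisfies*

$$
\max_{t,\ x\in\mathcal X_t}\ \mathbb E_{s\sim P_t^{\otimes N}}\min_{\boldsymbol i}\mathrm{err}_N(t,z)\ge e^{-(a+\varepsilon_N)N}\qquad\text{for all }N\ge1. \tag{12}
$$

*The constant $C$ depends on $a$, the task model and the architecture, but not on $\mathcal V$, $m$ or $q$. The threshold $H_0$ may also depend on $|\mathcal V|$ and $q$.*

*Proof.* Write $\eta=H^{-2/5}$. Fix $a_1\in(a,a_{\max})$ and put $\rho^2=2R(a_1)+4$. We use the lemmas of Appendix C with this $\rho$, and take $H$ large throughout.

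The function $R$ is differentiable at $a$ and bounded on $(-\infty,a_1]$. Therefore

$$
|R(u)-R(a)|\le C|u-a|\qquad(u\le a_1). \tag{13}
$$

**Step 1: an upper bound on the norm.** Let $C_1$ be the constant of Lemma C.3, and set $a^+=a+(C_1+3)\eta\le a_1$. Choose a blind model with $J\ge a^+$ and squared norm at most $R(a^+)+\eta$. It has $J_H\ge a+3\eta$. By (8), its expected cross-entropy is at most

$$
CHe^{-H(a+3\eta)}\le CH\lambda e^{-2H\eta}\le\lambda\eta e^{-H\eta}.
$$

By Markov's inequality, its empirical cross-entropy is at most $\lambda\eta$, except with probability $e^{-H\eta}$. Outside that event, every pretrained model $(\theta,b,E)$ satisfies

$$
F(\theta,b,E)\le(1+\zeta)\lambda\bigl(R(a^+)+2\eta\bigr)\le\lambda\rho^2 .
$$

In particular, $\|\theta\|,\|E\|\le\rho$, the empirical cross-entropy is at most $\lambda\rho^2$, and

$$
\|\theta\|^2+\|E\|^2\le R(a^+)+C(\eta+\zeta). \tag{14}
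$$

**Step 2: from the corpus to the population.** Let $\psi=e^{-H\gamma_+}\in(0,1]$, and write $\widehat{\mathbb E}$ for the corpus average. The function $\psi$ depends on the parameters only through $\theta$ and the finitely many vectors $\nu(b_r+e_v)$. These range over a bounded set of some dimension $p_0$ independent of $H$.

Take a net of this set with mesh $1/(CH)$. By Lemma C.1, every $\psi$ with $\|\theta\|\le\rho$ is pointwise within a factor $e$ of one of the $O(H^{p_0})$ functions in the net.

For a fixed $\psi$, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives

$$
\mathbb E\exp(-n\widehat{\mathbb E}\psi)\le\exp(-n\mathbb E\psi/2).
$$

Hence $\mathbb E\psi\le2\widehat{\mathbb E}\psi+2H/n$, except with probability $e^{-H}$. A union bound over the net gives

$$
\mathbb E\psi\le2e^2\,\widehat{\mathbb E}\psi+2eH/n
$$

simultaneously for all parameters with $\|\theta\|\le\rho$.

For a pretrained model, (8) and Step 1 give $\widehat{\mathbb E}\psi\le2\lambda\rho^2$. Since $n\ge1/\lambda$,

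$$
\mathbb E\psi\le CH\lambda. \tag{15}
$$

The total failure probability is at most $e^{-H^{3/5}}+O(H^{p_0})e^{-H}\le e^{-\sqrt H}$. From now on, fix a corpus outside the failure events and any pretrained model.

**Step 3: the instruction embeddings are small.** For a padded instruction $i=(v_1,\dots,v_L)$, define $b^i_r=b_r+e_{v_r}$. Suppose that $w(i\mid t)\ge q$ and $x\in\mathcal X_t$.

Consider the pretraining event that the task is $t$, the query is $x$, and slots $2,\dots,H+1$ all hold $i$. Its probability is at least $q\pi(t)Q_t(x)$. Conditional on it, the demonstrations still have law $P_t^{\otimes H}$.

On this event, the pretrained model and the blind model $(\theta,b^i)$ receive the same inputs outside the first $L$ positions. By Lemma C.2, their margins differ by at most $CH^{-4/5}$. Thus (15) gives

$$
e^{-HJ_H^{t,x}(\theta,b^i)}\le\frac{CH\lambda\,e^{CH^{1/5}}}{q\pi(t)Q_t(x)}\le e^{-H(a-2\eta)}. \tag{16}
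$$

Under (A), put $\bar b=b^{i_0}$. Then (16) applies to all $t,x$, so $J_H(\theta,\bar b)\ge a-2\eta$.

Under (B), put $\bar b=b$. For each task, the $m$ instructions use disjoint rows of $E$. One of them therefore has $\|e_v\|\le\|E\|/\sqrt m$ for all its tokens. Lemma C.1 and (16) give $J_H(\theta,\bar b)\ge a-2\eta-C\xi\|E\|$.

In either case, Lemma C.3 yields

$$
\bar J:=J(\theta,\bar b)\ge a-C(\eta+\xi\|E\|). \tag{17}
$$

By the definition of $R$ and (13),

$$
\|\theta\|^2\ge R(a)-C(\eta+\xi\|E\|).
$$

Subtract this from (14) and use (13) again. We obtain $\|E\|^2\le C(\eta+\zeta+\xi\|E\|)$, and therefore

$$
\|E\|\le C\epsilon_*,\qquad\text{where }\epsilon_*=H^{-1/5}+\sqrt\zeta+\xi. \tag{18}
$$

**Step 4: the exponent is close to $a$.** Inequality (17) gives $\bar J\ge a-C\epsilon_*$. For the reverse bound, suppose that $\bar J>a^+$, and put $\vartheta=a^+/\bar J<1$.

Replacing $W$ by $\vartheta W$ multiplies all margins by $\vartheta$. Jensen's inequality gives

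$$
\mathbb Ee^{-N\vartheta\gamma_+}\le\bigl(\mathbb Ee^{-N\gamma_+}\bigr)^\vartheta .
$$

The rescaled blind model thus has exponent at least $\vartheta\bar J=a^+$. Consequently,

$$
R(a^+)\le\|\theta\|^2-(1-\vartheta^2)\|W\|^2 .
$$

Together with (14), this gives $(1-\vartheta)\|W\|^2\le C(\eta+\zeta)$.

Hidden states are bounded, so $a\le\bar J\le C\|W\|\le C\rho$. Thus $\|W\|$ is bounded below and $\bar J$ is bounded above. It follows that $\bar J-a^+=(1-\vartheta)\bar J\le C(\eta+\zeta)$.

In all cases $|\bar J-a|\le C\epsilon_*$. Lemma C.3 now gives

$$
|J_N(\theta,\bar b)-a|\le C(\epsilon_*+N^{-2/5})\qquad\text{for all }N\ge1. \tag{19}
$$

**Step 5: arbitrary instructions.** On any prompt, each input vector of the pretrained model is within $2\|E\|$ of the corresponding input of the blind model $(\theta,\bar b)$. By Lemma C.1 and (18), their margins differ by at most $C\epsilon_*$. This bound is uniform in $N$, $\boldsymbol i$, $s$ and $x$.

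Bounding the maximum over queries by a sum and using (19), we obtain

$$
\mathbb E\max_{\boldsymbol i,\ x\in\mathcal X_t}e^{-N\gamma_+}\le|\mathcal S|\,e^{CN\epsilon_*}e^{-NJ_N(\theta,\bar b)}\le e^{-(a-\varepsilon_N)N}.
$$

The factor $|\mathcal S|$ has been absorbed into the term $CN^{-2/5}$ of $\varepsilon_N$.

For $N\le\tau<\infty$, (3) now follows from (7). For $\tau=\infty$, use $\mathrm{err}_\infty\le\mathbf 1\{\gamma\le0\}\le e^{-N\gamma_+}$. For $\tau<N$, use (7) and Jensen's inequality for the power $\tau/N$.

Finally, choose $t,x$ attaining $J_N(\theta,\bar b)$. The lower bound in (7) gives

$$
\mathbb E\min_{\boldsymbol i}\mathrm{err}_N\ge\tfrac12e^{-CN\epsilon_*}e^{-NJ_N(\theta,\bar b)} .
$$

Together with (19), this proves (12). ∎

### D.2 Proof of Proposition 3.3

**Part 1.** This is the classical Chernoff converse. Assume that $\kappa<\infty$, and choose $t,t',\mu$ attaining it. Fix a query on which the tasks conflict, and use the same instructions for both tasks. On each demonstration sequence, the two errors sum to at least one.

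Choose types $\mu_N\to\mu$ with supports contained in that of $\mu$. By (10), the type class of $\mu_N$ has probability at least $e^{-(\kappa+o(1))N}$ under both tasks. Both laws are uniform on this class. One of the two expected errors is therefore at least half of that lower bound.

Applying this to a blind model at $\tau=N$ and using (7) gives $J\le\kappa$.

**Part 2.** For each $x,y$, let $B_{x,y}$ be the union of the sets $\{\mu:\mathrm{KL}(\mu\|P_t)\le a'\}$ over tasks with $x\in\mathcal X_t$ and $f_t(x)=y$. These sets are compact. For fixed $x$ they are pairwise disjoint, because $a'<\kappa$.

Set $b=0$, and let the $c_\sigma$ be distinct coordinate vectors. At least $|\mathcal S|$ coordinates remain unused. In one head of the first layer, use uniform attention. Take $W_V$ to be $\sqrt3(L+1)$ times the projection onto the demonstration coordinates. Set the weights of all other heads and all later layers to zero.

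Since $\nu(\nu(c_\sigma))=c_\sigma/\sqrt3$, the last token has

$$
\tilde h=\frac{c_x}{\sqrt2}+\frac N{N+1}\hat\mu ,
$$

where $\hat\mu$ is the type of the demonstrations. Since $\nu$ is injective, the compact sets

$$
K_y=\{\nu(c_x/\sqrt2+\mu):\ x\in\mathcal S,\ \mu\in B_{x,y}\}
$$

are pairwise disjoint. Hence some continuous function equals the $y$-th coordinate vector of $\mathbb R^{\mathcal S}$ on $K_y$, for every $y$.

One-hidden-layer networks with biases and a continuous non-polynomial activation are uniformly dense in the continuous functions on compact sets (Leshno et al., 1993). Choose the first MLP to approximate this function within $1/8$ in each coordinate, and to write the result in the unused coordinates. For large $N$, the factor $N/(N+1)$ changes each output by at most another $1/8$.

Let $W$ read these coordinates with multiplier $2a'$. Then $\gamma\ge a'$ whenever $\mathrm{KL}(\hat\mu\|P_t)\le a'$. By (10),

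$$
\mathbb Ee^{-N\gamma_+}\le\bigl(1+(N+1)^{|\mathcal A|}\bigr)e^{-a'N}.
$$

Thus $J\ge a'$. ∎

### D.3 Proof of Corollary 3.4

By Proposition 3.3, a sufficiently wide architecture has $a_{\max}>\alpha$. Choose a regular $a\in(\alpha,a_{\max})$ and $\alpha'\in(\alpha,a)$. Take $\zeta$ small and $H$ large, and take $m$ large under (B), so that

$$
C(H^{-1/5}+\sqrt\zeta+\xi)\le(a-\alpha')/2 .
$$

Then $\varepsilon_N\le a-\alpha'$ beyond a fixed value of $N$. Errors are at most one, so (3) gives the bound $\beta e^{-\alpha'N}$ for all $N$, with a suitable $\beta$.

By Markov's inequality, the maximal error exceeds $e^{-\alpha N}$ with probability at most $\beta e^{-(\alpha'-\alpha)N}$. The Borel–Cantelli lemma gives the almost-sure bound. The greedy error lies in $\{0,1\}$, so it is eventually zero. ∎

### D.4 Proof of Proposition 3.5

Let $u_0,u_1$ be two coordinate vectors of $\mathbb R^d$. Let $\Pi$ be the projection onto their span, also viewed as a map to $\mathbb R^{\mathcal S}$. In each construction below, $W_V$ refers to one head of the first layer, and all unspecified parameters are zero.

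Set $c_{(1,t)}=u_t$, $W_V=\Pi$ and $W=2\sqrt3\,r\Pi$, where $r>0$. If $k$ demonstrations have input $1$, this blind model has margin $rk/(N+1)$. Therefore

$$
J=-\log(1-\delta+\delta e^{-r}),
$$

which tends to $\kappa$ as $r\to\infty$. With Proposition 3.3, this proves $a_{\max}=\kappa$.

**Part 1.** Choose $r$ so that $J>a$, and now set $e_{v_1}=u_1$. This does not change the output on any pretraining prompt. By (8), the expected cross-entropy is at most $e^{-aH}$ for large $H$. On a task-0 prompt that repeats $v_1$, however,

$$
g_1-g_0=r\,\frac{N+1-k}{N+1}>0 .
$$

**Part 2.** Let $\delta\le1/8$ and $r=2\delta^{1/3}\le1$. Consider the model with $e_{v_t}=ru_t$ and $W_V=W=r\Pi$. On every pretraining prompt its margin is

$$
\frac{r^3}{2\sqrt{1+2r^2}}\ge2\delta,
$$

and its squared norm is $24\delta^{2/3}$. Since $a\le\delta$, its cross-entropy is at most $e^{-2\delta H}\le\lambda\delta^{2/3}$ for large $H$.

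Every pretrained model therefore has $F\le50\lambda\delta^{2/3}$. In particular,

$$
\|W\|\le\|\theta\|\le8\delta^{1/3}\le4 .
$$

We may use $\rho=4$, so the constant in (9) is independent of $\delta$. The argument of Step 2 above gives (15) with probability at least $1-e^{-\sqrt H}$.

Call a length-$N$ sequence *$t$-typical* if $\sup_u\|X_s(u)-uP_t\|_1\le\delta$. Apply Hoeffding's inequality to each letter and each prefix. It shows that a sample from $P_t^{\otimes N}$ fails to be $t$-typical with probability at most $CNe^{-c\delta^2N}$, for an absolute $c>0$.

For large $H$, the 1-typical sequences thus have probability at least $1/2$. By (15), one such sequence $s$, shown with $v_1$, satisfies

$$
g_1-g_0\ge a-\frac{\log(CH/\pi(1))}{H}\ge\frac\delta4 .
$$

By Borel–Cantelli, task-0 demonstrations $s'$ are almost surely 0-typical for all large $N$. Since $\|P_0-P_1\|_1=2\delta$, the count paths of $s$ and $s'$ are then within $4\delta$ of each other. Show $s'$ with $v_1$ as well. For $H,N\ge1/\delta$, inequality (9) bounds the change in $g_1-g_0$ by

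$$
C\|W\|\delta^{4/5}\le C\delta^{17/15}.
$$

This is less than $\delta/4$ when $\delta$ is small. The model therefore answers $1$, whereas $f_0(1)=0$. ∎

## Appendix E. Proof for Section 4

A failed execution has a first incorrect step $k$. The input to that step is correct, so it lies in $\mathcal X_{t_k}$. Given the banks, the probability that step $k$ is the first incorrect one is at most $\max_{\boldsymbol i,x}\mathrm{err}_N(t_k,z)$. Taking expectations, applying (3) and summing over $k$ proves the first claim of Corollary 4.1.

Under greedy decoding, (3) bounds the probability that a given bank produces an error for any instructions and any query in $\mathcal X_t$. A union bound over the $|\mathcal T|$ banks proves the second claim. ∎

## Appendix F. Limitations

Bound (1) applies to an arbitrary model and leaves its transport error unspecified. Our theorem removes that error for approximate global minimizers of (2). It makes no claim about arbitrary pretrained language models or about the dynamics of an optimizer.

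Pretraining prompts have one large length $H$. The theorem does not cover a corpus with a constant fraction of short prompts, where an instruction may be the only evidence for the task. It also does not cover pretraining purely in format 5, although that format may be mixed in and may be used at test time. Query answers are deterministic, whereas the proof of TZZ for the reference predictor also permits random answers.

Each demonstration is one token. The architecture has within-slot position vectors, but no absolute or rotary position encoding. The proof under (A) uses the fact that these position vectors are unpenalized.

The result excludes a null set of exponents $a$ and requires $n\ge1/\lambda\approx e^{aH}$ prompts. The constants $C$ and $H_0$ are not explicit and may be large. We have not optimized the powers in (4).
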